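# Sharp and uniform sample complexity of the robust Sinkhorn divergence in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** La Vecchia and Liu introduced the robust Sinkhorn divergence $\overline W_{\varepsilon,\lambda}$ and stated that its sample complexity is $\mathcal O(n^{-1/2})$ for a fixed pair of compactly supported measures. When $\overline W_{\varepsilon,\lambda}$ serves as a loss function, its second argument and its hyper-parameters depend on the data, so a uniform bound is needed. We prove that the error, maximized over all probability measures in the second argument, all regularizations above $\varepsilon$ and all truncations below $\lambda$, has expectation at most a universal constant times
$$\varepsilon\ln\Big(1+\frac{e^{\lambda/\varepsilon}-1}{\sqrt n}\Big).$$
No condition on the dimension, the support or the moments is required. No estimator improves on this rate by more than a universal factor, for any $n$, $\varepsilon$ and $\lambda$. We also obtain the sharp rates under adversarial contamination and for data of low intrinsic dimension. Among $\ell_q$ norms, a uniform dimension-free root-$n$ rate holds exactly when $q\le2$. The main tool is a bound without logarithmic loss on the Gaussian complexity of logarithms of Gaussian mixtures in a Hilbert space.

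## 1 Introduction

### 1.1 Related work

Robust optimal transport (ROBOT) limits the influence of outliers by truncating the Euclidean distance at a level $2\lambda$; see Mukherjee et al. (2021). La Vecchia and Liu (2025) add an entropic penalty of strength $\varepsilon$ and call the resulting method E-ROBOT. Their main theorem concerns its debiased cost $\overline W_{\varepsilon,\lambda}$. For fixed $\varepsilon,\lambda$ and fixed compactly supported $\mu,\nu$ on $\mathbb R^d$, with empirical versions $\mu_n,\nu_n$, it states that
$$\mathbb E\big|\overline W_{\varepsilon,\lambda}(\mu_n,\nu_n)-\overline W_{\varepsilon,\lambda}(\mu,\nu)\big|=\mathcal O(n^{-1/2}).\tag{1}$$
Their argument uses a root-$n$ rate in the bounded Lipschitz norm, which fails in general for $d\ge3$ (Dudley, 1969). The statement is nevertheless true, since Rigollet and Stromme (2025) obtain this rate for every bounded cost.

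The quantitative results known to us fall into two groups. The first analyzes the dual problem at the potentials of one fixed pair $(\mu,\nu)$. It includes Rigollet and Stromme (2025), the central limit theorem of González-Sanz and Hundrieser (2023), and the bounds of order $\sqrt{N/n}$ of Stromme (2023), where $N$ is a covering number at scale $\varepsilon$. González-Sanz, Nutz and Stromme (2026) refine this approach. For the ROBOT cost, their explicit distribution-free bound (Corollary 3.2 and Proposition 3.3) has order $(\lambda+\varepsilon)e^{12\lambda/\varepsilon}n^{-1/2}$. Belomestny (2026) controls the potentials in supremum norm, again for a fixed pair. These results do not allow $\nu$ to be chosen after seeing the sample.

The second group bounds an empirical process over a smoothness class containing the potentials; see Genevay et al. (2019), Mena and Niles-Weed (2019), and Groppe and Hundrieser (2024). This can give uniformity over bounded or light-tailed $\nu$, as exploited by Luise et al. (2020), but the bounds depend on the dimension. On the cube in fixed dimension, Leung, Okada and Wong (2026) determine, up to logarithms, the minimax rate for estimating a single entropic cost.

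### 1.2 Contributions and a preview of the results

Put
$$r_n=r_n(\varepsilon,\lambda):=\varepsilon\ln\Big(1+\frac{e^{\lambda/\varepsilon}-1}{\sqrt n}\Big).$$
Theorems 4 and 6 imply that, for the ROBOT cost and all $d,n\ge1$ and $\varepsilon,\lambda>0$,
$$\sup_\mu\mathbb E\sup_\nu\big|\overline W_{\varepsilon,\lambda}(\mu_n,\nu)-\overline W_{\varepsilon,\lambda}(\mu,\nu)\big|\ \asymp\ \inf_{\hat T}\sup_\mu\mathbb E\sup_\nu\big|\hat T(\nu)-\overline W_{\varepsilon,\lambda}(\mu,\nu)\big|\ \asymp\ r_n .$$
Here $\mu,\nu$ range over all probability measures on $\mathbb R^d$, $\hat T$ ranges over all estimators, and $\asymp$ hides only universal constants. The upper bound is also uniform in the hyper-parameters. Corrupting a fraction $\eta$ of the data adds a term of exact order $\lambda\eta$. As a by-product, the best constant in (1) valid for all $n,\mu,\nu$ has order $\varepsilon(e^{\lambda/\varepsilon}-1)$.

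In §2 we fix the setting, and in §3 we state the results. Two consequences are described in §4, and open questions in §5. All proofs are in Appendix A.

## 2 E-ROBOT and the sampling model

### 2.1 E-ROBOT

Let $X$ be a Polish space and $\mathcal P(X)$ its set of Borel probability measures. Except in Proposition 7, the ground cost $\rho$ satisfies the following assumption.

**(H)** There are a separable Hilbert space $\mathcal H$ and a continuous map $\Phi:X\to\mathcal H$ such that $\rho(x,y)=\|\Phi(x)-\Phi(y)\|^2$.

By Schoenberg (1938), (H) holds on $\mathbb R^d$ for $\rho(x,y)=\|x-y\|_q^p$ whenever $1\le q\le2$ and $0<p\le q$. This covers the Euclidean distance used in ROBOT, and also its square.

With $c_\lambda=\min\{\rho,2\lambda\}$, $H$ the relative entropy and $\Pi(\mu,\nu)$ the set of couplings, define
$$W_{\varepsilon,\lambda}(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int c_\lambda\,d\pi+\varepsilon H(\pi\|\mu\otimes\nu),$$
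$$\overline W_{\varepsilon,\lambda}(\mu,\nu)=W_{\varepsilon,\lambda}(\mu,\nu)-\tfrac12W_{\varepsilon,\lambda}(\mu,\mu)-\tfrac12W_{\varepsilon,\lambda}(\nu,\nu).$$
Duality for bounded costs (Nutz, 2021, Theorem 4.7), after maximizing over one potential, gives
$$W_{\varepsilon,\lambda}(\mu,\nu)=\sup_\psi\Big\{\int\psi\,d\nu-\varepsilon\int\ln\Big(\int e^{(\psi(y)-c_\lambda(x,y))/\varepsilon}\nu(dy)\Big)\mu(dx)\Big\},\tag{2}$$
where $\psi$ ranges over bounded measurable functions.

### 2.2 Sampling and contamination

Let $\mu_n$ be the empirical measure of $n$ independent draws from $\mu$. Given $\eta\in[0,1]$, a possibly randomized adversary inspects the sample and replaces at most $\eta n$ of its points. We write $\tilde\mu_n$ for the resulting empirical measure.

The letter $C$ denotes universal constants, which may change from line to line. Expectations of suprema are outer expectations where necessary. Concavity of the logarithm gives
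$$\lambda n^{-1/2}\le r_n\le\min\{\lambda,\ \varepsilon(e^{\lambda/\varepsilon}-1)n^{-1/2}\}.\tag{3}$$

## 3 Main results: uniform properties of E-ROBOT

### 3.1 Potentials: one class for all targets and hyper-parameters

Fix $\varepsilon,\lambda>0$. Let $\mathcal F$ be the class of functions
$$f_{\zeta,\lambda'}(x)=\varepsilon\ln\int e^{(2\lambda'-\rho(x,y))_+/\varepsilon}\,\zeta(dy),\qquad\zeta\in\mathcal P(X),\quad0\le\lambda'\le\lambda.$$
They take values in $[0,2\lambda]$, and $0\in\mathcal F$. Set $D(\mu,\mu')=\sup_{f\in\mathcal F}|\int f\,d(\mu-\mu')|$. Although $D$ involves a single value of $\varepsilon$, it controls all larger ones.

**Proposition 1.** *For all $\varepsilon'\ge\varepsilon$, $0<\lambda'\le\lambda$ and $\mu,\mu',\nu,\nu'\in\mathcal P(X)$,*
$$\big|\overline W_{\varepsilon',\lambda'}(\mu,\nu)-\overline W_{\varepsilon',\lambda'}(\mu',\nu')\big|\le2D(\mu,\mu')+2D(\nu,\nu').$$

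### 3.2 Gaussian complexity of the potentials

For points $x_1,\dots,x_n$, a class $\mathcal A$ of functions and a standard Gaussian vector $g\in\mathbb R^n$, write
$$\mathcal G(\mathcal A)=\frac1n\,\mathbb E\sup_{f\in\mathcal A}\sum_{i=1}^ng_if(x_i).$$
On a separable Hilbert space $\mathbb H$, let $\kappa(x,y)=e^{-\|x-y\|^2}$. For a finite positive measure $\xi$, let $h_\xi=\int\kappa(\cdot,y)\,\xi(dy)$. The next estimate is the core of the paper.

**Proposition 2.** *For all $x_1,\dots,x_n\in\mathbb H$ and $m>0$,*
$$\mathcal G\big(\{1-e^{-h_\xi}:\xi(\mathbb H)\le m\}\big)\le C\min\{1,\sqrt{m/n}\},\tag{4}$$
$$\mathcal G\big(\{\ln(1+h_\xi):\xi(\mathbb H)\le m\}\big)\le C\ln\big(1+\sqrt{m/n}\big).\tag{5}$$

The contraction principle gives only $m/\sqrt n$. We need $m=e^{2\lambda/\varepsilon}$, so the gain is exponential in $\lambda/\varepsilon$.

The idea is to view $1-e^{-h_\xi(x)}$ as the probability that $x$ is covered by a Poisson family of random balls. Their law has the same form around every base point, so each ball can be described cheaply from a nearby data point. About $m$ randomly chosen data points suffice to describe most of the covered set. A chaining argument over the number of these points handles the rest.

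The invariance under a change of base point is the one behind the stationarity of Brown–Resnick processes (Brown and Resnick, 1977; Kabluchko et al., 2009). Chaining with relative entropies appears in Audibert and Bousquet (2007) and Asadi et al. (2018). The closest argument we know is that of Appert and Catoni (2021), who chain Gaussian perturbations of $k$-means centres and obtain $\sqrt{k/n}$ up to logarithms.

**Proposition 3.** *(i) For all $x_1,\dots,x_n\in X$, we have $\mathcal G(\mathcal F)\le Cr_n$.*

*(ii) If $\rho$ is the Euclidean distance on $\mathbb R^d$ and the points lie in a union of $N\le n$ closed balls of radius $\varepsilon$, then $\mathcal G(\mathcal F)\le C\sqrt{N/n}\;r_N$.*

### 3.3 Sample complexity

Combining Propositions 1 and 3 yields the main result.

**Theorem 4.** *Assume (H). Let $\mu\in\mathcal P(X)$, $n\ge1$, $\varepsilon,\lambda>0$ and $\eta\in[0,1]$ be arbitrary, and put*
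$$Z=\sup_{\nu\in\mathcal P(X)}\ \sup_{\varepsilon'\ge\varepsilon,\ 0<\lambda'\le\lambda}\big|\overline W_{\varepsilon',\lambda'}(\tilde\mu_n,\nu)-\overline W_{\varepsilon',\lambda'}(\mu,\nu)\big|.$$

*(i) $\mathbb EZ\le Cr_n+4\lambda\eta$.*

*(ii) For every $t>0$, with probability at least $1-e^{-t}$, we have $Z\le Cr_n+4\lambda\eta+\lambda\sqrt{8t/n}$.*

*(iii) If $\rho$ is the Euclidean distance and $\mu$ is carried by $N\le n$ closed balls of radius $\varepsilon$, then (i) and (ii) hold with $\sqrt{N/n}\;r_N$ in place of $r_n$.*

**Corollary 5.** *Assume (H). For all $\mu,\nu\in\mathcal P(X)$, whatever the dependence between the two samples,*
$$\mathbb E\sup_{\varepsilon'\ge\varepsilon,\ 0<\lambda'\le\lambda}\big|\overline W_{\varepsilon',\lambda'}(\mu_n,\nu_n)-\overline W_{\varepsilon',\lambda'}(\mu,\nu)\big|\le Cr_n.$$
*For the ROBOT cost on $\mathbb R^d$ and independent samples,*
$$\sup_{n,\mu,\nu}\sqrt n\;\mathbb E\big|\overline W_{\varepsilon,\lambda}(\mu_n,\nu_n)-\overline W_{\varepsilon,\lambda}(\mu,\nu)\big|\asymp\varepsilon(e^{\lambda/\varepsilon}-1),$$
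*with or without the restriction to compact supports.*

### 3.4 Minimax optimality and the role of the geometry

**Theorem 6.** *Let $1\le N\le n$, and suppose that $X$ contains $2N$ points with pairwise costs $\rho\ge2\lambda$. Put $R=\sqrt{N/n}\;r_N+\lambda\eta$. There is a finite set $\mathcal M\subset\mathcal P(X)$ such that all estimators $\hat\nu\in\mathcal M$ and $\hat T:\mathcal M\to\mathbb R$ based on the contaminated sample satisfy*
$$\sup\ \mathbb E\Big[\overline W_{\varepsilon,\lambda}(\mu,\hat\nu)-\min_{\nu\in\mathcal M}\overline W_{\varepsilon,\lambda}(\mu,\nu)\Big]\ge\frac R{30},\qquad\sup\ \mathbb E\max_{\nu\in\mathcal M}\big|\hat T(\nu)-\overline W_{\varepsilon,\lambda}(\mu,\nu)\big|\ge\frac R{60}.$$
*The suprema are over adversaries and over measures $\mu$ on these $2N$ points.*

For the ROBOT cost such points exist in every dimension. The choice $N=n$ shows that Theorem 4(i) is optimal, and general $N$ shows the same for Theorem 4(iii) with at least two balls.

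*Remark 1.* Optimality refers to the uniform error, and in Corollary 5 to a constant valid for all $n$. For one fixed pair and $n\to\infty$, the limiting standard deviation is at most of order $\lambda n^{-1/2}$ (González-Sanz and Hundrieser, 2023).

The fixed-pair rate (1) holds for every bounded cost. The uniform rate does not follow from boundedness, even for a truncated norm.

**Proposition 7.** *Let $2<q\le\infty$ and $\rho(x,y)=\|x-y\|_q$ on $\mathbb R^{2n}$. There is a finitely supported $\mu$ such that, for every $\varepsilon>0$, almost surely,*
$$\sup_\nu\big|\overline W_{\varepsilon,\lambda}(\mu_n,\nu)-\overline W_{\varepsilon,\lambda}(\mu,\nu)\big|\ge\begin{cases}\lambda n^{-1/q}/(4q),&q<\infty,\\ \lambda/4,&q=\infty.\end{cases}$$

## 4 Illustrations

### 4.1 Minimum robust Sinkhorn estimation

La Vecchia and Liu (2025, §5) propose fitting a model $\mathcal M\subset\mathcal P(X)$ by minimizing the robust Sinkhorn divergence to the data. Any minimizer $\hat\nu$ of $\overline W_{\varepsilon,\lambda}(\tilde\mu_n,\cdot)$ over $\mathcal M$ has excess loss at most $2Z$. Hence
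$$\mathbb E\,\overline W_{\varepsilon,\lambda}(\mu,\hat\nu)\le\inf_{\nu\in\mathcal M}\overline W_{\varepsilon,\lambda}(\mu,\nu)+Cr_n+8\lambda\eta.$$
The bound involves neither the dimension nor the size of the model. By Theorem 6, no fitting procedure has a better guarantee over all models, up to a universal factor.

### 4.2 Choosing the hyper-parameters

Theorem 4 covers any data-driven choice of $(\varepsilon',\lambda')$ in $[\varepsilon,\infty)\times(0,\lambda]$. It also determines how small the regularization may be. Indeed,
$$\big(\lambda-\tfrac\varepsilon2\ln n\big)_+\le r_n\le\big(\lambda-\tfrac\varepsilon2\ln n\big)_++\varepsilon\ln2.$$
Consider the ROBOT cost with clean data, fixed $\lambda$ and $\varepsilon_n\to0$. The map $\nu\mapsto\overline W_{\varepsilon_n,\lambda}(\mu,\nu)$ can be estimated consistently in supremum norm, uniformly in $\mu$, if and only if $\liminf_n\varepsilon_n\ln n\ge2\lambda$.

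## 5 Conclusion and open questions

We have determined the uniform sample complexity of the robust Sinkhorn divergence up to universal constants, and shown that the empirical measure attains it. Two questions remain.

(i) *Other costs.* Assumption (H) fails for $\|x-y\|^p$ with $p>2$. We do not know whether $r_n$ is still the dimension-free rate for these costs.

(ii) *Localization.* A version of Proposition 2 restricted to a neighbourhood of one potential might give faster rates for well-specified models.

## Appendix A Proofs

Throughout, $K=e^{2\lambda/\varepsilon}$.

### A.1 Preliminary lemmas

We use the Sudakov–Fernique, symmetrization and bounded differences inequalities and the Donsker–Varadhan formula; see Boucheron et al. (2013) and Ledoux and Talagrand (1991).

**Lemma 8.** *(a) If $|F_\theta-F_{\theta'}|\le a|u_\theta-u_{\theta'}|+b|v_\theta-v_{\theta'}|$ at every $x_i$, for all $\theta,\theta'$, then*
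$$\mathcal G(\{F_\theta\})\le\sqrt2\,\big(a\,\mathcal G(\{u_\theta\})+b\,\mathcal G(\{v_\theta\})\big).$$
*(b) Adding mixtures of its members to a class does not change $\mathcal G$.*

*(c) If $\|\phi(x_i)\|\le1$ in some Hilbert space, then $\mathcal G(\{\langle\phi(\cdot),z\rangle:\|z\|\le B\})\le Bn^{-1/2}$. In particular, $\mathcal G(\{\kappa(\cdot,y)^s:y\in\mathbb H\})\le n^{-1/2}$ for each $s>0$.*

*Proof.* For (a), apply Sudakov–Fernique to $\langle g,F_\theta\rangle$ and $\sqrt2(a\langle g,u_\theta\rangle+b\langle g',v_\theta\rangle)$, with $g'$ an independent copy of $g$. Part (b) follows from linearity. Part (c) follows from $\mathbb E\|\sum_ig_i\phi(x_i)\|\le\sqrt n$, since $\kappa^s$ is a positive definite kernel equal to $1$ on the diagonal. ∎

For finite measures, write $H(\alpha\|\pi)=\int\ln(d\alpha/d\pi)\,d\alpha$. Let $\mathrm{Poi}(\alpha)$ be the law of the Poisson process with intensity $\alpha$.

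**Lemma 9.** *If $\alpha'\le\alpha\ll\pi$ are finite measures, then $H(\mathrm{Poi}(\alpha')\|\mathrm{Poi}(\pi))\le H(\alpha\|\pi)+2|\pi|$, where $|\pi|$ is the total mass.*

*Proof.* The likelihood ratio of a configuration is $e^{|\pi|-|\alpha'|}$ times the product of $d\alpha'/d\pi$ over its points. The left side therefore equals $H(\alpha'\|\pi)-|\alpha'|+|\pi|$. Now use $p'\ln p'\le p\ln p+1$ for $0\le p'\le p$. ∎

### A.2 Proof of Proposition 1

For $s>0$ and $\zeta\in\mathcal P(X)$, put $\varphi^s_\zeta(x)=s\ln\int e^{-c_{\lambda'}(x,y)/s}\zeta(dy)$. In (2), with parameters $(\varepsilon',\lambda')$, we may normalize $\psi$ so that $e^{\psi/\varepsilon'}\nu$ is a probability measure. Thus
$$|W_{\varepsilon',\lambda'}(\mu,\nu)-W_{\varepsilon',\lambda'}(\mu',\nu)|\le\sup_\zeta\Big|\int\varphi_\zeta^{\varepsilon'}d(\mu-\mu')\Big|.\tag{6}$$
Since $\varphi^\varepsilon_\zeta=f_{\zeta,\lambda'}-2\lambda'$, the right side is at most $D(\mu,\mu')$ when $\varepsilon'=\varepsilon$.

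For $\varepsilon'>\varepsilon$ we use a classical property of stable weights, familiar from Ruelle (1987). Let $\gamma=\varepsilon/\varepsilon'$, and let $(u_j,Y_j)_j$ be a Poisson process on $(0,\infty)\times X$ with intensity $\gamma u^{-1-\gamma}du\,\zeta(dy)$. For $\chi$ bounded away from $0$ and $\infty$ and $t>0$,
$$\mathbb E\exp\Big(-t\sum_ju_j\chi(Y_j)\Big)=\exp\Big(-\Gamma(1-\gamma)\,t^\gamma\int\chi^\gamma d\zeta\Big).$$
Hence $\sum_ju_j\chi(Y_j)$ has the law of $(\int\chi^\gamma d\zeta)^{1/\gamma}T$, where $T=\sum_ju_j$ is positive stable and $\mathbb E|\ln T|<\infty$. The random probability measure $\tilde\zeta=T^{-1}\sum_ju_j\delta_{Y_j}$ therefore satisfies
$$\mathbb E\ln\int\chi\,d\tilde\zeta=\gamma^{-1}\ln\int\chi^\gamma d\zeta.$$
Taking $\chi=e^{-c_{\lambda'}(x,\cdot)/\varepsilon}$ gives $\varphi_\zeta^{\varepsilon'}(x)=\mathbb E\,\varphi^\varepsilon_{\tilde\zeta}(x)$ for every $x$. By Fubini's theorem, (6) is again at most $D(\mu,\mu')$.

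The cost $W_{\varepsilon',\lambda'}$ is symmetric, so the same bound holds in its second argument. Applying these bounds to the three terms of $\overline W_{\varepsilon',\lambda'}$ finishes the proof. ∎

### A.3 Proof of Proposition 2

The left side of (4) is at most $\mathbb E|g_1|\le1$. It is also at most $Cm/\sqrt n$ by Lemma 8, which settles the case $m\le1$. We may therefore assume that $m$ is a positive integer.

Finitely supported measures give a dense subset of the vectors $(h_\xi(x_i))_{i\le n}$. By monotone convergence, it suffices to bound the complexity of an arbitrary finite family of finitely supported measures of mass at most $m$. Their atoms and the $x_i$ lie in a finite-dimensional subspace $\mathbb V$. From now on, $\xi=\xi(g)$ is the first member of the family that maximizes $\sum_ig_i(1-e^{-h_\xi(x_i)})$.

**Step 1: random balls.** Let $\tau=1/4$ and $\Omega=\mathbb R\times\mathbb V$. For $\omega=(b,v)\in\Omega$, set
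$$S_\omega(x)=b+\langle v,x\rangle-(1+\tau^2/2)\|x\|^2.$$
We say that $\omega$ *covers* $x$ if $S_\omega(x)\ge0$. Write $\mathsf N_z$ for the Gaussian law on $\mathbb V$ with mean $z$ and covariance $\tau^2I$. For $y\in\mathbb V$, define the $\sigma$-finite measure
$$\Lambda_y(db,dv)=e^{-b-\|y\|^2}db\ \mathsf N_{2y}(dv).$$

Fix any $a\in\mathbb V$ and use the coordinates $(s,v)=(S_\omega(a),v)$. Since
$$e^{\langle v,a\rangle}\mathsf N_{2y}(dv)=e^{2\langle y,a\rangle+\tau^2\|a\|^2/2}\,\mathsf N_{2y+\tau^2a}(dv),$$
in these coordinates we have
$$\Lambda_y=\kappa(a,y)\,e^{-s}ds\ \mathsf N_{2y+\tau^2a}(dv).\tag{7}$$
In particular, $\Lambda_y(\omega\text{ covers }x)=\kappa(x,y)$ for every $x$.

We claim that if $\|a-y\|\le\|x-y\|$ and $l\ge1$, then
$$\Lambda_y\big(S_\omega(x)\ge0,\ S_\omega(a)<-l-\tfrac12\|a-y\|^2\big)\le e^{-2l}\kappa(x,y).\tag{8}$$
Apply (7) with base point $x$. Under the normalized restriction of $\Lambda_y$ to $\{S_\omega(x)\ge0\}$, we have $v=2y+\tau^2x+\tau G$ with $G$ standard Gaussian. Expanding gives
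$$S_\omega(a)=S_\omega(x)+\|x-y\|^2-\|a-y\|^2-T,\qquad T=\tfrac{\tau^2}2\|a-x\|^2-\tau\langle G,a-x\rangle.$$
The event in (8) forces $T>l+\|x-y\|^2/2$. Since $\|a-x\|\le2\|x-y\|$,
$$\mathbb Ee^{2T}=e^{3\tau^2\|a-x\|^2}\le e^{\|x-y\|^2}.$$
Markov's inequality proves (8).

**Step 2: approximating the covered set.** Let $A=(A_j)_{j\ge1}$ be independent draws from $n^{-1}\sum_i\delta_{x_i}$, independent of $g$. Given $(g,A)$, draw a Poisson process of pairs $(y,\omega)$ with intensity $\xi(dy)\Lambda_y(d\omega)$. Let $U_i\in\{0,1\}$ indicate that some pair covers $x_i$. Then $\mathbb E[U_i\mid g,A]=1-e^{-h_\xi(x_i)}$, so our goal is
$$\mathbb E\langle g,U\rangle\le C\sqrt{mn}.\tag{9}$$

For $l\ge1$ let $J_l=8^lm$. Let $j_l(y)$ be the first index $j\le J_l$ minimizing $\|A_j-y\|$, and put $a_l(y)=A_{j_l(y)}$. Call $(y,\omega)$ *$l$-visible* if
$$S_\omega(a_l(y))\ge-l-\tfrac12\|a_l(y)-y\|^2.$$
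Let $U^l_i$ indicate that some $l$-visible pair covers $x_i$, and set $U^0=0$. We show that
$$\mathbb E\|U-U^l\|^2\le2ne^{-2l}\qquad(l\ge0).\tag{10}$$

The case $l=0$ is trivial. For $l\ge1$ put
$$\theta=e^{-2l},\qquad h_i=h_\xi(x_i),\qquad\beta_i=\xi\{y:\|x_i-y\|<\|a_l(y)-y\|\}.$$
By (8) and $\kappa\le1$, the total intensity $h_i'$ of $l$-visible pairs covering $x_i$ satisfies $h_i'\ge(1-\theta)h_i-\beta_i$. Consequently
$$\mathbb P(U_i\ne U_i^l\mid g,A)=e^{-h_i'}-e^{-h_i}\le\beta_i+\theta h_ie^{-(1-\theta)h_i}\le\beta_i+\theta.$$
For fixed $y$, a further independent draw from $n^{-1}\sum_i\delta_{x_i}$ is strictly closer to $y$ than all of $A_1,\dots,A_{J_l}$ with probability at most $1/(J_l+1)$, by exchangeability. As $\xi$ is independent of $A$,
$$\frac1n\sum_i\mathbb E\beta_i\le\frac m{J_l+1}\le8^{-l}\le\theta.$$
This proves (10).

**Step 3: the entropy of the visible balls.** Fix $l\ge1$ and $(g,A)$. For $a\in\mathbb V$, define a probability measure on $\Omega$, in the coordinates $(s,v)=(S_\omega(a),v)$, by
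$$Q_a=\tfrac12e^{-|s|}ds\ \mathsf N_{2a+\tau^2a}(dv).$$
Let $\Lambda_y^l$ be the restriction of $\Lambda_y$ to those $\omega$ for which $(y,\omega)$ is $l$-visible. Write $a=a_l(y)$ and $u=\|a-y\|$. By (7), $\Lambda^l_y$ has mass $e^{l-u^2/2}$. On the set $s\ge-l-u^2/2$, which carries it,
$$\ln\frac{d\Lambda^l_y}{dQ_a}=-u^2+|s|-s+\ln2+\ell(v)\le2l+\ln2+\ell(v).$$
Here $\ell=\ln(d\mathsf N_{2y+\tau^2a}/d\mathsf N_{2a+\tau^2a})$, whose mean under the first law is $2u^2/\tau^2=32u^2$. Therefore
$$H(\Lambda_y^l\|Q_{a_l(y)})\le e^{l-u^2/2}(2l+\ln2+32u^2)\le Cle^l.\tag{11}$$

For $j\le J_l$ let $\xi_j=\xi\{y:j_l(y)=j\}$. The vector $w^l=(\lfloor\xi_j\rfloor)_{j\le J_l}$ belongs to the deterministic set $\mathcal W_l$ of nonnegative integer vectors with sum at most $m$, and
$$\ln|\mathcal W_l|=\ln\binom{J_l+m}m\le m\ln\big(e(8^l+1)\big)\le Cml.\tag{12}$$
For $w\in\mathcal W_l$ put
$$\pi_l(w)=\sum_{j\le J_l}(w_j+8^{-l})\,Q_{A_j}.$$
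This measure depends only on $(w,A)$ and has mass at most $2m$. Since $\lfloor t\rfloor+8^{-l}\ge8^{-l}t$ for $t\ge0$, we have $\pi_l(w^l)\ge8^{-l}\int Q_{a_l(y)}\,\xi(dy)$.

The $\omega$-components of the $l$-visible pairs have intensity $\alpha_l=\int\Lambda_y^l\,\xi(dy)$, of mass at most $me^l$. The log-sum inequality and (11) give
$$H(\alpha_l\|\pi_l(w^l))\le\int H(\Lambda_y^l\|Q_{a_l(y)})\,\xi(dy)+me^l\,l\ln8\le Cmle^l.\tag{13}$$

**Step 4: chaining.** For $l\ge2$, let $\mathsf Y_l$ consist of $w^l$, $w^{l-1}$ and three finite configurations in $\Omega$. These are the $\omega$-components of the pairs visible at both levels $l$ and $l-1$, at level $l$ but not $l-1$, and at level $l-1$ but not $l$. Given $(g,A)$, the two vectors are deterministic. The three configurations are then independent Poisson processes, with intensities dominated by $\alpha_l$, $\alpha_l$ and $\alpha_{l-1}$ respectively.

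Define a reference law $\mathsf R_A$, which does not depend on $g$, as follows. Draw $w$ and $w'$ independently and uniformly from $\mathcal W_l$ and $\mathcal W_{l-1}$. Then draw independent Poisson processes with intensities $\pi_l(w)$, $\pi_l(w)$ and $\pi_{l-1}(w')$. For $l=1$, keep only $w^1$ and the $1$-visible configuration in $\mathsf Y_1$, and define $\mathsf R_A$ accordingly. By (12), (13) and Lemma 9,
$$H\big(\mathrm{Law}(\mathsf Y_l\mid g,A)\,\|\,\mathsf R_A\big)\le Cmle^l.$$

Whether a pair covers $x_i$ depends only on $\omega$. Thus $\Delta^l=U^l-U^{l-1}$ is a fixed bounded function of $\mathsf Y_l$. For $\delta>0$, the Donsker–Varadhan inequality gives
$$\mathbb E\Big[\delta\langle g,\Delta^l\rangle-\frac{\delta^2}2\|\Delta^l\|^2\,\Big|\,g,A\Big]\le Cmle^l+\ln\int e^{\delta\langle g,\Delta^l\rangle-\delta^2\|\Delta^l\|^2/2}\,d\mathsf R_A.$$
The last integral has expectation $1$ over $g$. By Jensen's inequality, its logarithm has nonpositive expectation. Moreover, (10) gives $\mathbb E\|\Delta^l\|^2\le Cne^{-2l}$. Hence
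$$\mathbb E\langle g,\Delta^l\rangle\le C\inf_{\delta>0}\Big(\frac{mle^l}\delta+\delta ne^{-2l}\Big)\le C\sqrt{mn}\,\sqrt l\,e^{-l/2}.$$
These bounds are summable in $l$, and $U^l\to U$ in $L^2$ by (10). This proves (9), and hence (4).

**Step 5: logarithms.** We have $\ln(1+h_\xi)=\int_0^\infty(1-e^{-h_{t\xi}})e^{-t}\,dt/t$. With $s=m/n$, (4) bounds the left side of (5) by
$$C\int_0^\infty\min\{1,\sqrt{ts}\}\,e^{-t}\,\frac{dt}t.$$
The integral is at most $\sqrt{\pi s}$ when $s\le1$, and at most $3+\ln s$ when $s>1$. In both cases it is at most $C\ln(1+\sqrt s)$. ∎

### A.4 Proof of Proposition 3

(i) Let $\mathbb H=\mathcal H\oplus\mathbb R$ and $\hat x=(\Phi(x)/\sqrt\varepsilon,0)$. Given $(\zeta,\lambda')$, let $\xi$ be the image of $\zeta$ under
$$y\mapsto\big(\Phi(y)/\sqrt\varepsilon,\ \sqrt{2(\lambda-\lambda')/\varepsilon}\big).$$
Then $f_{\zeta,\lambda'}(x)=\varepsilon F_\xi(\hat x)$, where
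$$F_\xi=\ln\int\max\{K\kappa(\cdot,y),1\}\,\xi(dy).$$
We bound the complexity of $\{F_\xi:\xi\in\mathcal P(\mathbb H)\}$ at the points $\hat x_i$. Put $M=\ln K$ and $w_y=\kappa(\cdot,y)^{1/M}$, so that $K\kappa(\cdot,y)=(ew_y)^M$. By Lemma 8(c), $\mathcal G(\{w_y\})\le n^{-1/2}$. By (3), $\varepsilon Mn^{-1/2}\le2r_n$.

Suppose $M\le1$. The map $w\mapsto\max\{(ew)^M,1\}$ is $eM$-Lipschitz on $[0,1]$, and $\ln$ is $1$-Lipschitz on $[1,\infty)$. Lemma 8(a,b) gives $\mathcal G(\{F_\xi\})\le CMn^{-1/2}$, as required.

Suppose $M>1$. Set $p_\xi=\ln(1+h_{K\xi})$ and $q_\xi=\int\min\{K\kappa(\cdot,y),1\}\,\xi(dy)$. Since $\max\{t,1\}=1+t-\min\{t,1\}$,
$$F_\xi=p_\xi+\ln(1-q_\xi e^{-p_\xi}).$$
We have $0\le q_\xi\le\min\{1,h_{K\xi}\}$, so $q_\xi e^{-p_\xi}\le1/2$. It follows that
$$|F_\xi-F_{\xi'}|\le3|p_\xi-p_{\xi'}|+2|q_\xi-q_{\xi'}|.$$
The map $w\mapsto\min\{(ew)^M,1\}$ is $eM$-Lipschitz, so $\mathcal G(\{q_\xi\})\le CMn^{-1/2}$. By (5) and $\sqrt K\le3(\sqrt K-1)$, we have $\varepsilon\,\mathcal G(\{p_\xi\})\le Cr_n$. Lemma 8(a) completes the proof of (i).

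(ii) If $\sqrt K-1\le\sqrt N$, the inequality $\ln(1+t)\ge t\ln2$ on $[0,1]$ and (3) give $\sqrt{N/n}\,r_N\ge r_n\ln2$. In that case (i) suffices. We may thus assume that $r_N\ge\varepsilon\ln2$.

Split the indices into $2N$ groups $I_j$, possibly empty, of sizes $n_j\le\lceil n/N\rceil\le2n/N$, so that the points of $I_j$ lie within distance $\varepsilon$ of some $z_j$. With $g'_j$ independent standard Gaussians,
$$n\,\mathcal G(\mathcal F)\le\mathbb E\sup_f\sum_j\sqrt{n_j}\,g_j'f(z_j)+\sum_j\mathbb E\sup_f\sum_{i\in I_j}g_i\big(f(x_i)-f(z_j)\big).$$
By Lemma 8(a) and part (i) for the $2N$ points $z_j$, the first term is at most $C\sqrt{nN}\,r_{2N}\le C\sqrt{nN}\,r_N$. It remains to bound the $j$-th summand of the second term by $C\varepsilon\sqrt{n_j}$, since $\sum_j\sqrt{n_j}\le\sqrt{2nN}$.

Translate and rescale so that $z_j=0$ and $\varepsilon=1$. On the unit ball, $u_y(x)=\|x-y\|-\|y\|$ lies in $[-1,1]$, and
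$$f_{\zeta,\lambda'}(x)-f_{\zeta,\lambda'}(0)=\ln\int\exp\big((s_y-u_y(x))_+-(s_y)_+\big)\,\zeta'(dy).$$
Here $\zeta'$ is the probability measure proportional to $e^{(2\lambda'-\|y\|)_+}\zeta(dy)$, and $s_y$ is $2\lambda'-\|y\|$ clipped to $[-1,1]$. The exponent lies in $[-1,1]$. By Lemma 8(a,b), it suffices to bound by $Cn_j^{-1/2}$ the complexities of the constants in $[-1,1]$ and of $\{u_y\}$. The first bound is immediate. For the second we consider two subclasses.

- For $\|y\|\le2$, normalize $\Phi(0)=0$. Then $u_y(x)=\|x\|-2\langle\Phi(x),\Phi(y)\rangle$, with $\|\Phi(x)\|\le1$ and $\|\Phi(y)\|\le\sqrt2$. The term $\|x\|$ does not depend on $y$, and Lemma 8(c) applies.
- For $\|y\|\ge2$, put $t=\langle x,y/\|y\|\rangle$ and $\sigma=1/\|y\|$. Then
$$u_y(x)=\frac{\sigma\|x\|^2-2t}{1+\sqrt{1-2\sigma t+\sigma^2\|x\|^2}}.$$
On the rectangle $|t|\le\|x\|$, $0\le\sigma\le1/2$, the radicand is at least $1/4$. The expression is therefore $C$-Lipschitz in $(t,\sigma)$, and Lemma 8(a,c) applies.

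The two subclasses share a member, so the complexity of their union is at most the sum of their complexities. ∎

### A.5 Proofs of Theorem 4 and Corollary 5

The class $\mathcal F$ has a countable pointwise dense subclass, obtained by taking $\lambda'$ rational and $\zeta$ in a countable weakly dense set. Thus $D(\mu_n,\mu)$ is measurable. Since $0\in\mathcal F$, it is at most the sum of the two one-sided suprema. Gaussian symmetrization and Proposition 3 give
$$\mathbb ED(\mu_n,\mu)\le2\sqrt{2\pi}\ \mathbb E\,\mathcal G(\mathcal F)\le Cr_n,\tag{14}$$
with $\sqrt{N/n}\,r_N$ in place of $r_n$ under the assumptions of Theorem 4(iii).

Changing one observation changes $\int f\,d\mu_n$ by at most $2\lambda/n$ for each $f\in\mathcal F$. Hence $D(\tilde\mu_n,\mu_n)\le2\lambda\eta$, and Proposition 1 gives $Z\le2D(\mu_n,\mu)+4\lambda\eta$. By the bounded differences inequality, with probability at least $1-e^{-t}$,
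$$D(\mu_n,\mu)\le\mathbb ED(\mu_n,\mu)+\lambda\sqrt{2t/n}.$$
This proves Theorem 4.

The upper bounds of Corollary 5 follow from Proposition 1, (14) and (3). For the lower bound, let $\mu=\nu$ be uniform on $J$ points at mutual distances at least $2\lambda$, so that $\overline W_{\varepsilon,\lambda}(\mu,\nu)=0$. As $J\to\infty$, the $2n$ observations are distinct with probability tending to one. On that event $W_{\varepsilon,\lambda}(\mu_n,\nu_n)=2\lambda$.

For $(\mu_n,\mu_n)$, the objective in (2) is concave and invariant under permutations and additive constants. So $\psi=0$ is optimal, and
$$W_{\varepsilon,\lambda}(\mu_n,\mu_n)=2\lambda-\varepsilon\ln\big(1+(K-1)/n\big).$$
The same holds for $\nu_n$, so $\overline W_{\varepsilon,\lambda}(\mu_n,\nu_n)=\varepsilon\ln(1+(K-1)/n)$. For $k=\lfloor K\rfloor$ we have $(K-1)/k\le1$, and therefore
$$\sqrt k\,\ln\Big(1+\frac{K-1}k\Big)\ge\frac{K-1}{\sqrt K}\ln2\ge(\sqrt K-1)\ln2.\tag{15}$$
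Taking $n=\lfloor K\rfloor$ finishes the proof. ∎

### A.6 Proof of Theorem 6

We drop the subscripts $\varepsilon,\lambda$ and use the classical paired perturbations of a uniform law. Fix $k\le N$ and $0\le\delta\le1/2$. Label $2k$ of the given points as $z_{j,s}$, with $j\le k$ and $s=\pm1$. For $\theta\in\{\pm1\}^k$ put
$$\mu_\theta(\{z_{j,s}\})=\frac{1+s\theta_j\delta}{2k},\qquad\nu_\theta=\frac1k\sum_j\delta_{z_{j,\theta_j}}.$$
Let $\mathcal M=\{\nu_\theta\}$ and $L=\varepsilon\ln(1+(K-1)/k)$, and write $d_H$ for the Hamming distance.

For the pair $(\mu_\theta,\nu_u)$, the objective in (2) at $\psi=0$ equals $2\lambda-L\mu_\theta(\operatorname{supp}\nu_u)$. When $\theta=u$, the choice $\psi=0$ is optimal by concavity and permutation invariance. Hence
$$W(\mu_\theta,\nu_u)-W(\mu_u,\nu_u)\ge L\delta\,d_H(\theta,u)/k.$$
By symmetry, $W(\mu_u,\nu_u)$, $W(\mu_u,\mu_u)$ and $W(\nu_u,\nu_u)$ do not depend on $u$. Therefore
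$$\overline W(\mu_\theta,\nu_u)-\overline W(\mu_\theta,\nu_\theta)\ge L\delta\,d_H(\theta,u)/k.\tag{16}$$

*Sampling error.* Take $k=\min\{N,\lfloor K\rfloor\}$ and $\delta=\frac14\sqrt{k/n}$, with no contamination. If $d_H(\theta,\theta')=1$, then
$$H(\mu_\theta^{\otimes n}\|\mu_{\theta'}^{\otimes n})=\frac{n\delta}k\ln\frac{1+\delta}{1-\delta}\le\frac{4n\delta^2}k=\frac14.$$
By Pinsker's inequality, the total variation distance is at most $1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives $\max_\theta\mathbb E_\theta\,d_H(\hat\theta,\theta)\ge k/4$ for every estimator $\hat\theta$. By (16), the worst-case excess loss is at least $L\sqrt{k/n}/16$.

We check that $L\sqrt k\ge\sqrt N\,r_N\ln2$. If $k=\lfloor K\rfloor$, this follows from (15) and (3). If $k=N\le K$, it follows from $(K-1)/N\ge(\sqrt K-1)/\sqrt N$. The worst-case excess loss is thus at least $\sqrt{N/n}\,r_N/24$.

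*Contamination error.* For $\eta>0$ take $k=1$ and $\delta=\eta/2$, so that $L=2\lambda$. Samples from $\mu_{+1}$ and $\mu_{-1}$ can be coupled to differ in a $\mathrm{Binomial}(n,\eta/2)$ number of places. This number is at most $\eta n$ with probability at least $1/2$.

Under $\mu_{+1}$, let the adversary output the coupled sample whenever this is allowed. Under $\mu_{-1}$, let it do nothing. The two observed laws are within total variation $1/2$, so any $\hat\theta$ errs with probability at least $1/4$ under one of them. By (16), the worst-case excess loss is at least $\lambda\eta/4$.

The better of the two constructions gives at least $R/28$, which proves the first claim. For the second, let $\hat\nu$ minimize $\hat T$ over $\mathcal M$. Its excess loss is at most $2\max_{\nu\in\mathcal M}|\hat T(\nu)-\overline W(\mu,\nu)|$. ∎

### A.7 Proof of Proposition 7

Let $\mu$ be uniform on $\lambda e_1,\dots,\lambda e_{2n}$. Given the sample, choose a set $I$ of $n$ indices containing all those observed. Put $y=\lambda s\mathbf 1_I$ and $y'=\lambda s\mathbf 1_{I^c}$, where $s=n^{-1/q}$ if $q<\infty$ and $s=1/2$ if $q=\infty$.

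The distance from $\lambda e_j$ to $y$ takes one value $\lambda a$ for $j\in I$ and another value $\lambda b$ for $j\notin I$. For $y'$ the two values are exchanged. If $q<\infty$, then $b^q=2$ and $a^q=(1-s)^q+1-1/n\le2-s$. Hence
$$b-a\ge\frac{b^q-a^q}{qb^{q-1}}\ge\frac s{2q}.$$
If $q=\infty$, then $b=1$ and $a=1/2$. In both cases the truncation is inactive.

Let $\Delta(z)=\overline W_{\varepsilon,\lambda}(\mu_n,\delta_z)-\overline W_{\varepsilon,\lambda}(\mu,\delta_z)$. The only coupling with a Dirac mass is the product coupling, and the self-transport terms cancel in $\Delta(y')-\Delta(y)$. Therefore
$$\Delta(y')-\Delta(y)=\int\big(c_\lambda(\cdot,y')-c_\lambda(\cdot,y)\big)\,d(\mu_n-\mu)=\lambda(b-a).$$
One of $|\Delta(y)|$ and $|\Delta(y')|$ is at least $\lambda(b-a)/2$. ∎
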